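# How far does strong commutativity fail for coherent lower probabilities?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distortion commutes strongly with a lower probability when the distorted credal set is the union of the neighbourhoods of the elements of the original one. This can fail without 2-monotonicity, and we ask how much those neighbourhoods must be enlarged to cover the distorted credal set of every coherent lower probability on every finite space. We answer with an integral criterion. It applies to continuous transforming functions, provided the one to be covered lies strictly below the identity on some interval $(t_0,1)$. For the total variation model with radius $\delta\in(0,1)$, the least sufficient radius is $\delta+(1-\delta)/e$, which does not vanish with $\delta$. For the linear vacuous and pari mutuel models with positive parameter, no non-vacuous member of the same family suffices. We also obtain the exact modulus of continuity of the natural extension, uniformly over finite spaces.

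**Keywords.** Distortion models, Strong commutativity, Vertical barrier model, Total variation model, Natural extension

## 1. Introduction

Distortion models replace a probability measure by a neighbourhood of it [8]. When the initial model is already imprecise, we may either lower the bound assigned to each event, or take a neighbourhood of each compatible probability measure, in the spirit of Moral's discounting [9]. The first operation is easy to compute. The second has the clearer meaning, since every measure it admits is a perturbation of one that was considered possible.

Nieto-Barba, Montes and Miranda [11, 12] speak of *strong commutativity* when the two operations agree. They prove it for 2-monotone lower probabilities under vertical barrier models, with a positivity assumption in the linear vacuous and pari mutuel cases. They also give coherent lower probabilities for which it fails. In the counterexamples of [11] the discrepancy is tiny, and one might hope that a slightly larger radius always repairs it.

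Here we determine the radius that is needed. Theorem 3.1 characterises the pairs of continuous transforming functions $\phi,\chi$, with $\phi(t)<t$ on some interval $(t_0,1)$, for which the $\phi$-distortion of every coherent lower probability is covered by the $\chi$-neighbourhoods of its credal set. For non-vacuous vertical barrier models with parameters $(a,b)\neq(0,1)$ and $(a',b')$, the criterion becomes
$$a'+b'\le(a+b)\big(1-e^{-b'/b}\big).$$
In particular, a probability measure can violate the bounds of a coherent lower probability by arbitrarily little and still be at total variation distance almost $1/e$ from its credal set. The number of states this takes is polynomial in the inverse of the accuracy.

The earlier results in this direction that we know of are either exact identities or examples of their failure. The special role of 2-monotonicity in comparing credal sets goes back to Huber and Strassen [7]. Škulj and Hable [15] study the distance between lower expectations, which reduces to events in the 2-monotone case, and several extensions of the total variation distance are compared in [10]. Strong commutativity for all linear vacuous distortions is a restatement of Sharkey's large core property [14], which exact games need not have [2]. On a fixed space, Hoffman's theorem [6] bounds the distance to the credal set by a multiple of the largest violation, but the multiple depends on the space.

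The sufficiency of our criterion rests on Markov's inequality. Integral conditions of the same type appear in the calibration of evidence [4], and the tail $1/r$ produces the constant $1/e$ in minimax regret pricing [1]. The main work is the converse. There we must realise the worst case with a credal set described by events alone, while controlling all the events and not only those in the description.

Section 2 fixes the notation and Section 3 gives the criterion. Sections 4 and 5 apply it to vertical barrier and total variation models, and Section 6 summarises the results. Proofs are gathered in Appendix A.

## 2. Preliminaries

We refer to [16] for background. All possibility spaces $\mathcal X$ are finite. A *gamble* is a real function $f$ on $\mathcal X$, and $P(f)$ is its expectation under a probability measure $P$. A *credal set* is a non-empty closed convex set of probability measures. Its lower envelope on events is a *coherent lower probability* $\underline P$, with conjugate $\overline P(B)=1-\underline P(B^c)$.

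We write $\mathcal M(\underline P)$ for the set of probability measures that dominate $\underline P$ on events. Its lower and upper envelopes on gambles are the *natural extensions* $\underline E$ and $\overline E$. A lower probability is *2-monotone* if $\underline P(A\cup B)+\underline P(A\cap B)\ge\underline P(A)+\underline P(B)$ for all $A,B$. We use three standard facts; see [5] for the first two.

- **(F1)** If $\underline P$ is 2-monotone and $f\ge0$, then $\underline E(f)=\int_0^\infty\underline P(f>r)\,dr$.
- **(F2)** Let $Q$ be a probability measure and let $\rho:[0,1]\to[0,1]$ be convex and non-decreasing with $\rho(0)=0$. The set function equal to $\rho(Q(B))$ for $B\ne\mathcal X$, and to $1$ at $\mathcal X$, is a 2-monotone lower probability.
- **(F3)** If a credal set $\mathcal M$ is defined by equalities $P(A_i)=c_i$ and $\underline P$ is its lower probability, then $\mathcal M(\underline P)=\mathcal M$. Indeed, $\underline P(A_i)=c_i$ and $\underline P(A_i^c)=1-c_i$.

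A *transforming function* is a non-decreasing $\phi:[0,1]\to[0,1]$ with $\phi(t)\le t$. **Throughout, transforming functions are also assumed continuous.** The distortion $\underline Q_\phi[\underline P]$ of [11] equals $\phi(\underline P(A))$ for $A\ne\mathcal X$ and $1$ at $\mathcal X$. We abbreviate its credal set as
$$\mathcal N_\phi(\underline P):=\mathcal M\big(\underline Q_\phi[\underline P]\big).$$

The imprecise vertical barrier model (IVBM) [3, 11] uses $\phi_{(a,b)}(t)=\max\{bt+a,0\}$, where $a\le0\le b$ and $a+b\le1$. It is non-vacuous when $a+b>0$. Its main instances are:

- imprecise total variation (ITV): $(a,b)=(-\delta,1)$, with $\delta\in[0,1)$;
- imprecise linear vacuous (ILV): $(a,b)=(0,1-\delta)$, with $\delta\in[0,1)$;
- imprecise pari mutuel (IPMM): $(a,b)=(-\delta,1+\delta)$, with $\delta\ge0$.

For a transforming function $\phi$, define
$$\overline\phi(u)=1-\phi(1-u),\qquad \phi^\dagger(v)=\min\{u\in[0,1]\mid\overline\phi(u)\ge v\}.$$
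Then $\overline\phi(u)\ge u$, and $\phi^\dagger$ is non-decreasing and left-continuous with $0\le\phi^\dagger(v)\le v$. Passing to complements gives
$$Q\in\mathcal N_\phi(\underline P)\iff Q(B)\le\overline\phi\big(\overline P(B)\big)\ \ \forall B\iff\overline P(B)\ge\phi^\dagger\big(Q(B)\big)\ \ \forall B.\tag{1}$$

## 3. Covering a distortion

### 3.1. Definition and a sufficient condition

For coherent $\underline P$, the union of the sets $\mathcal N_\phi(P)$ over $P\in\mathcal M(\underline P)$ is always included in $\mathcal N_\phi(\underline P)$. Strong commutativity, property (P10) in [11], is the reverse inclusion. We relax it by allowing a second transforming function.

**Definition 3.1.** We say that $\chi$ *covers* $\phi$ if, for every finite $\mathcal X$ and every coherent lower probability $\underline P$ on $\mathcal X$,
$$\mathcal N_\phi(\underline P)\subseteq\bigcup_{P\in\mathcal M(\underline P)}\mathcal N_\chi(P).$$

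**Definition 3.2.** We call $\phi$ *strict* if $\phi(t)<t$ for all $t$ in some interval $(t_0,1)$, $t_0<1$.

Every convex transforming function other than the identity is strict, because the non-negative concave function $t-\phi(t)$ cannot vanish at an interior point without vanishing everywhere.

The criterion involves the function
$$m_\phi(r)=\overline\phi\big(\min\{1,1/r\}\big),\qquad r>0,$$
which is the distorted form of the bound in Markov's inequality.

**Proposition 3.1.** *Let $\phi,\chi$ be transforming functions. Suppose that there is a continuous, convex and non-decreasing function $\rho$ on $[0,1]$ such that*
$$\chi^\dagger(v)\le\rho(v)\le v\quad\forall v\in[0,1],\qquad\int_0^\infty\rho\big(m_\phi(r)\big)\,dr\le1.\tag{2}$$
*Then every credal set $\mathcal M$, with lower probability $\underline P$, satisfies $\mathcal N_\phi(\underline P)\subseteq\bigcup_{P\in\mathcal M}\mathcal N_\chi(P)$.*

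Here $\mathcal M$ may be much smaller than $\mathcal M(\underline P)$, so one would expect (2) to be too demanding for credal sets determined by events. We show next that it is not.

### 3.2. An extremal family

We want to impose a constraint $P(f)\le1$ by means of events. Splitting the states into copies that are forced to be equally likely does not help, because some event then reproduces a multiple of $f$ and detects any violation. Instead we let the mass concentrate on any moderately large set of copies, and enforce the constraint through auxiliary states of small total mass.

Let $L\ge4$ and $N\ge2L$ be powers of two, and put $\varepsilon=1/(L+2)$. The space $\mathcal X_{L,N}$ is the disjoint union of a single state $o$ and three sets $W,Y_1,Y_2$. Each $y\in Y:=Y_1\cup Y_2$ carries a sign vector $s_y:W\to\{-1,1\}$.

- $W$ is the union of the blocks $W_k=\{k\}\times\mathbb Z_N$, for $k=1,\dots,L$. We write $V_k=W_1\cup\dots\cup W_k$.
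- $Y_1$ has a state $y_{k,j}$ for each $k\in\{0,\dots,L\}$ and $j\in\mathbb Z_N$. On each block, its sign vector equals $+1$ exactly on a cyclic interval starting at $j$. This interval has length $N/2+k$ on $W_k$ and length $N/2$ on every other block.
- Take Sylvester Hadamard matrices of orders $L$ and $N$. Let $\mathcal H$ consist of the $L(N-1)$ tensor products of a row of the first with a non-constant row of the second. These $\pm1$ vectors form an orthogonal basis of the functions on $W$ that sum to zero on every block. The set $Y_2$ has two states for each $h\in\mathcal H$, with sign vectors $h$ and $-h$.

Let $\mathcal M_{L,N}$ be the set of probability measures satisfying
$$P(Y_1)=P(Y_2)=\varepsilon,\qquad P\big(\{w\}\cup\{y\in Y\mid s_y(w)=-1\}\big)=\varepsilon\quad\forall w\in W.\tag{3}$$
For a function $p$ on $W$, we write $p(C)=\sum_{w\in C}p(w)$ and denote its Euclidean norm by $\|p\|_2$.

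**Lemma 3.1.**

1. *Every $P\in\mathcal M_{L,N}$ satisfies $\sum_kP(W_k)/k\le\varepsilon$.*
2. *If $p:W\to[0,\infty)$ satisfies $\sum_kp(W_k)/k\le\varepsilon$ and $\|p\|_2\le\varepsilon/2$, then $p$ is the restriction to $W$ of the mass function of some $P\in\mathcal M_{L,N}$.*

Thus $\mathcal M_{L,N}$ is non-empty, and by (F3) it is the credal set of a coherent lower probability $\underline P_{L,N}$. Moreover, the gamble
$$f_{L,N}=\sum_{k=1}^L\frac{1}{k\varepsilon}I_{W_k}$$
has expectation at most $1$ under every element of $\mathcal M_{L,N}$. Nevertheless, after distortion its tail can be almost as heavy as $m_\phi$.

**Proposition 3.2.** *Let $\phi$ be a transforming function such that*
$$\eta:=\min\Big\{\varepsilon,\ \min_{\varepsilon/2\le u\le2\varepsilon}\big(\overline\phi(u)-u\big)\Big\}>0.$$
*Put $q_0=0$ and $q_k=\max\{\overline\phi(k\varepsilon)-3\varepsilon,0\}$ for $1\le k\le L$. Suppose that $\eta N\ge4\varepsilon^{-2}\max_k(q_k-q_{k-1})$. Then there is $Q\in\mathcal N_\phi(\underline P_{L,N})$ that gives mass at most $3\varepsilon$ to each state and satisfies*
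$$Q(f_{L,N}>r)\ge\overline\phi\big(\min\{1,1/r\}-2\varepsilon\big)-3\varepsilon\qquad\text{for }0<r\le1/(2\varepsilon).\tag{4}$$

### 3.3. The characterisation

**Theorem 3.1.** *Let $\phi,\chi$ be transforming functions, with $\phi$ strict. The following are equivalent:*

- *(a) $\chi$ covers $\phi$.*
- *(b) Every credal set $\mathcal M$ on a finite space, with lower probability $\underline P$, satisfies $\mathcal N_\phi(\underline P)\subseteq\bigcup_{P\in\mathcal M}\mathcal N_\chi(P)$.*
- *(c) Some continuous, convex and non-decreasing $\rho$ satisfies (2).*

*If $\chi$ is convex, they are also equivalent to*
$$\int_0^\infty\chi^\dagger\big(m_\phi(r)\big)\,dr\le1.\tag{5}$$

Strictness cannot simply be dropped: the identity covers itself, although the integral in (5) then diverges. The equivalence of (a) and (b) says that, after any strict distortion, however small, credal sets determined by events behave in the worst case as badly as arbitrary ones.

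**Corollary 3.1.** *Let $\phi$ be strict and not identically zero.*

1. *If $\chi$ covers $\phi$, then $\chi$ vanishes on a strictly longer interval than $\phi$. In particular, $\phi$ violates strong commutativity for some coherent lower probability.*
2. *If there is $K>0$ such that $\chi(t)\ge1-K(1-t)$ for all $t$, then $\chi$ does not cover $\phi$.*

**Remark 3.1.** For convex $\phi$, these failures are not caused by events of lower probability zero. Given a counterexample $(\underline P,Q)$ and the uniform measure $U$, consider $(1-s)\underline P+sU$ and $(1-s)Q+sU$. The new credal set is $(1-s)\mathcal M(\underline P)+sU$, and convexity of $\phi$ preserves membership in $\mathcal N_\phi$. By compactness and continuity of $\chi$, we still have a counterexample for small $s>0$.

## 4. Imprecise Vertical Barrier Models

For vertical barrier models the integral in (5) has a closed form.

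**Theorem 4.1.** *Let $(a,b)\ne(0,1)$ and $(a',b')$ be the parameters of two non-vacuous IVBMs. Then $\phi_{(a',b')}$ covers $\phi_{(a,b)}$ if and only if*
$$a'+b'\le(a+b)\big(1-e^{-b'/b}\big).\tag{6}$$

Every non-vacuous IVBM therefore has a non-vacuous cover. However, the right-hand side of (6) is smaller than both $1$ and $b'$, so the cover must have $a'+b'<1$ and $a'<0$. These conditions exclude the IPMM and the ILV, respectively.

**Corollary 4.1.** *No ILV with $\delta'\in[0,1)$ and no IPMM with $\delta'\in[0,\infty)$ covers a non-vacuous IVBM other than the identity. The ITV with parameter $\delta'$ covers such a model if and only if*
$$\delta'\ge1-(a+b)\big(1-e^{-1/b}\big).$$

**Example 4.1.** Take the ILV with $\delta=0.01$. There are a coherent $\underline P$ and a probability measure $Q\ge0.99\,\underline P$ such that no $P\in\mathcal M(\underline P)$ satisfies even $Q\ge10^{-6}P$. On the other hand, every such $Q$ is within total variation distance $0.371$ of the credal set, and this value cannot be lowered to $0.370$. ♦

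## 5. Imprecise Total Variation Models

### 5.1. The optimal radius

Let $d_{\rm TV}(P,Q)=\max_A|P(A)-Q(A)|$. Following [11], we compare
$$d(Q,\underline P)=\max_{A\subseteq\mathcal X}\big(\underline P(A)-Q(A)\big),\qquad d'(Q,\underline P)=\min_{P\in\mathcal M(\underline P)}d_{\rm TV}(P,Q).$$
They coincide when $\underline P$ is 2-monotone [11, Thm. 5.1].

**Theorem 5.1.** *For every coherent $\underline P$ and every probability measure $Q$,*
$$d(Q,\underline P)\le d'(Q,\underline P)\le d(Q,\underline P)+\frac{1-d(Q,\underline P)}{e}.$$
*For each $\delta\in(0,1)$, the supremum of $d'(Q,\underline P)$ over all finite spaces and all such pairs with $d(Q,\underline P)\le\delta$ equals $\delta+(1-\delta)/e$.*

In the language of games, the strong $\delta$-core [13] of a normalised exact game can contain points at distance almost $1/e$ from the core, however small $\delta>0$ is. The theorem also measures the sensitivity of inferences to errors in the assessed probabilities.

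**Corollary 5.1.** *Let $\delta\in(0,1)$, and let $\underline P_1,\underline P_2$ be coherent lower probabilities that differ by at most $\delta$ on every event. Then their natural extensions satisfy*
$$|\underline E_1(g)-\underline E_2(g)|\le\delta+\frac{1-\delta}{e}\qquad\text{whenever }0\le g\le1.$$
*No smaller bound holds on all finite spaces.*

### 5.2. The size of the possibility space

Let $\omega_n(\delta)$ be the supremum in Theorem 5.1 restricted to spaces with $n$ states.

**Theorem 5.2.** *Let $\delta\in(0,1)$.*

1. *For $n\ge3$,*
$$\omega_n(\delta)\le\delta+(1-\delta)\Big(1-\frac1{n-1}\Big)^{n-1}.$$
2. *If $L\ge4$ is a power of two, $\delta\ge1/(L+2)$ and $n\ge68L^3$, then*
$$\omega_n(\delta)\ge\delta+(1-\delta)\Big(\frac1e-\frac6{L+2}\Big).$$

Hence the supremum in Theorem 5.1 is never attained. For fixed $\delta$, the amount by which $\omega_n(\delta)$ falls short of it lies between positive multiples of $n^{-1}$ and $n^{-1/3}$.

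## 6. Conclusions

Theorem 3.1 gives the exact cost of interpreting an eventwise distortion as a perturbation of the credal set when only coherence is assumed. Table 1 shows that cost for the three usual models.

**Table 1.** *Least parameter that covers a distortion with parameter $\delta>0$, uniformly over finite spaces. The 2-monotone column is from [11], where positivity is assumed for the ILV and IPMM.*

| Model | 2-monotone, same family | Coherent, same family | Coherent, total variation balls |
|---|---|---|---|
| ITV | $\delta$ | $\delta+(1-\delta)/e$ | $\delta+(1-\delta)/e$ |
| ILV | $\delta$ | none | $\delta+(1-\delta)e^{-1/(1-\delta)}$ |
| IPMM | $\delta$ | none | $e^{-1/(1+\delta)}$ |

The ILV fares best on the properties considered in [11]. For the present property the ITV does, being the only one of the three that can be repaired within its own family.

Two questions remain open. One is the true rate in Theorem 5.2. The other is the covering problem for transforming functions that are not strict, to which Proposition 3.1 applies but our converse does not.

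## References

[1] D. Bergemann and K. Schlag. "Pricing without priors". In: *Journal of the European Economic Association* 6 (2008), pp. 560–569.

[2] A. K. Biswas, T. Parthasarathy, J. A. M. Potters, and M. Voorneveld. "Large cores and exactness". In: *Games and Economic Behavior* 28 (1999), pp. 1–12.

[3] C. Corsato, R. Pelessoni, and P. Vicig. "Nearly-Linear uncertainty measures". In: *International Journal of Approximate Reasoning* 114 (2019), pp. 1–28.

[4] A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk. "Insuring against loss of evidence in game-theoretic probability". In: *Statistics & Probability Letters* 81 (2011), pp. 157–162.

[5] D. Denneberg. *Non-Additive Measure and Integral*. Kluwer, 1994.

[6] A. J. Hoffman. "On approximate solutions of systems of linear inequalities". In: *Journal of Research of the National Bureau of Standards* 49 (1952), pp. 263–265.

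[7] P. J. Huber and V. Strassen. "Minimax tests and the Neyman–Pearson lemma for capacities". In: *Annals of Statistics* 1 (1973), pp. 251–263.

[8] I. Montes, E. Miranda, and S. Destercke. "Unifying neighbourhood and distortion models: Part I". In: *International Journal of General Systems* 49 (2020), pp. 602–635.

[9] S. Moral. "Discounting imprecise probabilities". In: *The Mathematics of the Uncertain*. Springer, 2018.

[10] D. Nieto-Barba, E. Miranda, and I. Montes. "The Total Variation distance for comparing non-additive measures". Authors' version for *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 2026.

[11] D. Nieto-Barba, I. Montes, and E. Miranda. "Distorting lower probabilities using common distortion models". In: *Proceedings of Machine Learning Research* 290 (2025), pp. 207–217.

[12] D. Nieto-Barba, I. Montes, and E. Miranda. "The Imprecise Total Variation Model and its connections with game theory". 2025. Cited as reported in [11].

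[13] L. Shapley and M. Shubik. "Quasi-cores in a monetary economy with nonconvex preferences". In: *Econometrica* 34 (1966), pp. 805–827.

[14] W. W. Sharkey. "Cooperative games with large cores". In: *International Journal of Game Theory* 11 (1982), pp. 175–182.

[15] D. Škulj and R. Hable. "Coefficients of ergodicity for Markov chains with uncertain parameters". In: *Metrika* 76 (2013), pp. 107–133.

[16] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

## A. Proofs

**Proof of Proposition 3.1**

Let $Q\in\mathcal N_\phi(\underline P)$. Define $\mu(B)=\rho(Q(B))$ for $B\ne\mathcal X$, and $\mu(\mathcal X)=1$. By (F2), $\mu$ is 2-monotone. If some $P$ belongs to $\mathcal M\cap\mathcal M(\mu)$, then $P(B)\ge\chi^\dagger(Q(B))$ for all $B$, so $Q\in\mathcal N_\chi(P)$ by (1).

Suppose instead that these two compact convex sets are disjoint. Separate them strictly by a gamble $f$. After adding a constant and rescaling, we may assume that $\min f=0$ and
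$$\max_{P\in\mathcal M}P(f)<1<\min_{R\in\mathcal M(\mu)}R(f).$$
Markov's inequality gives $\overline P(f>r)\le\min\{1,1/r\}$, so $Q(f>r)\le m_\phi(r)$ by (1). The event $\{f>r\}$ differs from $\mathcal X$ for every $r\ge0$. Hence (F1) and (2) yield
$$1<\int_0^\infty\rho\big(Q(f>r)\big)\,dr\le\int_0^\infty\rho\big(m_\phi(r)\big)\,dr\le1,$$
a contradiction. □

**Proof of Lemma 3.1**

Given $P(Y_1)=P(Y_2)=\varepsilon$, the remaining equalities in (3) are equivalent to
$$P(\{w\})=\frac12\sum_{y\in Y}P(\{y\})\,s_y(w)\qquad\forall w\in W.\tag{7}$$

*Item 1.* The sum of $s_y/2$ over $W_k$ is $k$ if $y=y_{k,j}$ for some $j$, and is zero otherwise. Summing (7) over $W_k$ gives $P(W_k)=k\sum_jP(\{y_{k,j}\})$. Therefore $\sum_kP(W_k)/k\le P(Y_1)=\varepsilon$.

*Item 2.* Let $\bar p$ take the value $p(W_k)/N$ on $W_k$. Give mass $p(W_k)/(kN)$ to each $y_{k,j}$ with $k\ge1$. This uses at most $\varepsilon$, and we spread the rest of $\varepsilon$ evenly over the states $y_{0,j}$. The sum over $j$ of $s_{y_{k,j}}/2$ is $kI_{W_k}$ for $k\ge1$ and zero for $k=0$. So $Y_1$ contributes $\bar p$ to the right-hand side of (7).

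Next write $p-\bar p=\sum_{h\in\mathcal H}c_hh$. Each $h$ has squared norm $LN$, and $|\mathcal H|\le LN$. By Cauchy–Schwarz and orthogonality,
$$\sum_h|c_h|\le\Big(LN\sum_hc_h^2\Big)^{1/2}=\|p-\bar p\|_2\le\|p\|_2\le\varepsilon/2.$$
Give mass $2|c_h|$ to the state of $Y_2$ with sign vector $\operatorname{sign}(c_h)h$, and spread the rest of $\varepsilon$ evenly over $Y_2$. The sign vectors of $Y_2$ sum to zero, so $Y_2$ contributes $p-\bar p$ to (7).

Finally, $p(W)\le L\sum_kp(W_k)/k\le L\varepsilon=1-2\varepsilon$. The mass left for $o$ is therefore non-negative. □

**Proof of Proposition 3.2**

Let $\overline P$ be the conjugate of $\underline P_{L,N}$, and let $M=4/\varepsilon^2$, which is an integer.

*Step 1: two bounds on $\overline P$.* For non-empty $C\subseteq W$, apply item 2 of Lemma 3.1 to a point mass of size $\varepsilon/2$ in $C$. This gives
$$\overline P(C)\ge\varepsilon/2.\tag{8}$$
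If $C\subseteq W_k\cup\dots\cup W_L$ has $M$ elements, take $p=(k\varepsilon/M)I_C$. Then $\sum_ip(W_i)/i\le\varepsilon$ and $\|p\|_2=k\varepsilon/\sqrt M\le\varepsilon/2$, so
$$\overline P(C)\ge k\varepsilon.\tag{9}$$

*Step 2: definition of $Q$.* Let $P_0\in\mathcal M_{L,N}$ correspond to $p=0$. Thus $P_0(W)=0$, $P_0(Y)=2\varepsilon$ and $P_0(\{o\})=1-2\varepsilon$. Let $Q$ agree with $P_0$ on the states of $Y$, be uniform within each block with $Q(V_k)=q_k$, and give the remaining mass to $o$.

Since $1-2\varepsilon\le\overline\phi(L\varepsilon)\le1$, we have $q_L\in[1-5\varepsilon,1-3\varepsilon]$. Hence $Q(\{o\})\in[\varepsilon,3\varepsilon]$. States of $Y$ have mass at most $\varepsilon$. By the assumption on $N$, states of $W$ have mass at most $\eta/M$.

*Step 3: $Q\in\mathcal N_\phi(\underline P_{L,N})$.* We check that $Q(B)\le\overline\phi(\overline P(B))$ for each event $B$.

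If $o\in B$, then
$$Q(B)\le1-Q(Y\setminus B)=P_0(B)\le\overline P(B).$$
If $B\subseteq Y$, then $Q(B)=P_0(B)\le\overline P(B)$. Both cases are settled because $\overline\phi(u)\ge u$.

Otherwise, $o\notin B$ and $B\cap W\ne\emptyset$. Let $C$ consist of $\min\{M,|B\cap W|\}$ elements of $B\cap W$, chosen with the largest block indices. Let $k$ be the smallest block index occurring in $C$, and put $D=(B\cap W)\setminus C$. Then $D\subseteq V_k$, $P_0(B)\le2\varepsilon$, and
$$Q(B)\le P_0(B)+\eta+Q(D).$$

- If $Q(D)=0$, put $u=\max\{P_0(B),\varepsilon/2\}\in[\varepsilon/2,2\varepsilon]$. By (8), $u\le\overline P(B)$. Therefore $Q(B)\le u+\eta\le\overline\phi(u)\le\overline\phi(\overline P(B))$.
- If $Q(D)>0$, then $|C|=M$ and $q_k>0$. By (9), $Q(B)\le3\varepsilon+q_k=\overline\phi(k\varepsilon)\le\overline\phi(\overline P(B))$.

*Step 4: the tail.* For $0<r\le1/(2\varepsilon)$ we have $\{f_{L,N}>r\}=V_k$, where $k\ge1$ is the largest index not exceeding $L$ with $k\varepsilon<1/r$. Either $(k+1)\varepsilon\ge1/r$, or $k=L$ and $k\varepsilon=1-2\varepsilon$. In both cases $k\varepsilon\ge\min\{1,1/r\}-2\varepsilon$, and (4) follows from the definition of $q_k$. □

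**Proof of Theorem 3.1**

Proposition 3.1 gives (c)⇒(b), and (b)⇒(a) follows by taking $\mathcal M=\mathcal M(\underline P)$. We prove (a)⇒(c).

*Step 1: the examples.* Since $\phi$ is strict and continuous, $\eta>0$ for every sufficiently large power of two $L$. For each such $L$, choose $N$ large enough for Proposition 3.2. Denote the resulting measure and gamble by $Q_L$ and $f_L$. By (a) and (1), there is $P_L\in\mathcal M_{L,N}$ with
$$P_L(B)\ge\chi^\dagger\big(Q_L(B)\big)\qquad\forall B.\tag{10}$$

*Step 2: convex functions.* For $v\in[0,1]$, define
$$\rho_L(v)=\min\{P_L(g)\mid0\le g\le1,\ Q_L(g)\ge v\}.$$
This function is convex and non-decreasing, and constant gambles show that $0\le\rho_L(v)\le v$. Indicators give $\rho_L(Q_L(B))\le P_L(B)$. Hence, by Lemma 3.1,
$$\int_0^\infty\rho_L\big(Q_L(f_L>r)\big)\,dr\le P_L(f_L)\le1.\tag{11}$$

The minimum defining $\rho_L(v)$ is attained at a vertex $g$ of a cube cut by one half-space. Such a vertex has at most one coordinate outside $\{0,1\}$. Therefore $B=\{g=1\}$ satisfies $Q_L(B)\ge v-3\varepsilon$ and $P_L(B)\le\rho_L(v)$. By (10),
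$$\rho_L(v)\ge\chi^\dagger\big(\max\{v-3\varepsilon,0\}\big).\tag{12}$$

*Step 3: the limit.* By Helly's selection theorem, a subsequence of $(\rho_L)$ converges pointwise to a convex non-decreasing $\rho$ with $0\le\rho(v)\le v$. Replace $\rho(1)$ by the left limit at $1$, so that $\rho$ is continuous. From (12) and the left-continuity of $\chi^\dagger$, we get $\rho\ge\chi^\dagger$.

Fix $r>0$ and $0\le v<m_\phi(r)$. By (4), $Q_L(f_L>r)\ge v$ for all large $L$. Letting $v\uparrow m_\phi(r)$, we obtain along the subsequence
$$\liminf_L\rho_L\big(Q_L(f_L>r)\big)\ge\rho\big(m_\phi(r)\big).$$
Fatou's lemma and (11) now give (2).

Finally, suppose that $\chi$ is convex. Then $\overline\chi$ is concave, so $\chi^\dagger$ is convex. It is also continuous, being left-continuous and lying between $0$ and the identity. It is thus the smallest candidate for $\rho$, and (c) reduces to (5). □

**Proof of Corollary 3.1**

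Suppose that $\chi$ covers $\phi$, and let $\rho$ be as in Theorem 3.1(c).

*Item 1.* The zero set of $\phi$ is $[0,1-u]$, where $u=\phi^\dagger(1)>0$, and that of $\chi$ is $[0,1-\chi^\dagger(1)]$. We have $m_\phi(r)=1$ for $r\le1/u$. If $\chi^\dagger(1)\ge u$, the integral in (2) over $(0,1/u]$ is already at least $1$. The integrand is continuous and positive at $1/u$, so the full integral exceeds $1$, a contradiction.

*Item 2.* The hypothesis gives $\overline\chi(u)\le Ku$, whence $\rho(v)\ge\chi^\dagger(v)\ge v/K$. Since $m_\phi(r)\ge1/r$ for $r\ge1$, the integral in (2) diverges, again a contradiction. □

**Proof of Theorem 4.1**

Both functions are convex and $\phi=\phi_{(a,b)}$ is strict, so (5) applies. Put $\chi=\phi_{(a',b')}$, $\sigma=a+b$ and $\sigma'=a'+b'$. Then
$$m_\phi(r)=\min\{1,\,1-\sigma+b/r\},\qquad\chi^\dagger(v)=\frac{\max\{v-1+\sigma',0\}}{b'}.$$

If $\sigma'\ge\sigma$, the integrand in (5) is at least $\min\{\sigma',b/r\}/b'$. The integral diverges, and (6) fails as well.

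If $\sigma'<\sigma$, the integrand equals $\sigma'/b'$ up to $r=b/\sigma$. It then equals $(b/r-\sigma+\sigma')/b'$ up to $r=b/(\sigma-\sigma')$, and vanishes afterwards. The integral is
$$\frac b{b'}\left(\frac{\sigma'}\sigma+\ln\frac\sigma{\sigma-\sigma'}-1+\frac{\sigma-\sigma'}\sigma\right)=\frac b{b'}\ln\frac\sigma{\sigma-\sigma'}.$$
This is at most $1$ exactly when (6) holds. □

**Proof of Corollary 4.1**

Since $a+b\le\min\{1,b\}$ and $1-e^{-x}<\min\{1,x\}$ for $x>0$, the right-hand side of (6) is smaller than $\min\{1,b'\}$. The left-hand side is $b'$ for an ILV and $1$ for an IPMM. For the last claim, substitute $(a',b')=(-\delta',1)$ in (6). □

**Proof of Theorem 5.1**

For the ITV with parameter $\delta$, we have $Q\in\mathcal N_\phi(\underline P)$ if and only if $d(Q,\underline P)\le\delta$. Moreover, $\mathcal N_\phi(P)$ is the total variation ball of radius $\delta$ around $P$. By Corollary 4.1, for $\delta\in(0,1)$ and $\delta'\in[0,1)$, the implication $d\le\delta\Rightarrow d'\le\delta'$ holds on all finite spaces if and only if $\delta'\ge\delta+(1-\delta)/e$.

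This proves the claim about the supremum, and the upper bound when $0<d<1$. The cases $d\in\{0,1\}$ and the inequality $d\le d'$ are immediate. □

**Proof of Corollary 5.1**

Choose $Q\in\mathcal M(\underline P_2)$ with $Q(g)=\underline E_2(g)$. Then $d(Q,\underline P_1)\le\delta$. By Theorem 5.1, some $P\in\mathcal M(\underline P_1)$ is within total variation distance $\delta+(1-\delta)/e$ of $Q$. Hence
$$\underline E_1(g)\le P(g)\le\underline E_2(g)+\delta+(1-\delta)/e.$$
Exchanging the two lower probabilities gives the bound.

For sharpness, the minimax theorem for bilinear functions on polytopes gives
$$d'(Q,\underline P)=\max_{0\le g\le1}\big(\underline E(g)-Q(g)\big)=\max_{0\le f\le1}\big(Q(f)-\overline E(f)\big).\tag{13}$$
Take $(Q,\underline P_1)$ with $d\le\delta$ and $d'$ arbitrarily close to $\delta+(1-\delta)/e$, and let $\underline P_2=\min\{\underline P_1,Q\}$. This lower probability is coherent, lies within $\delta$ of $\underline P_1$, and satisfies $\underline E_2(g)\le Q(g)$ for all $g$. A maximiser $g$ in (13) then gives $\underline E_1(g)-\underline E_2(g)\ge d'(Q,\underline P_1)$. □

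**Proof of Theorem 5.2**

*Item 1.* Let $d(Q,\underline P)\le\delta$, that is, $Q(B)\le\overline P(B)+\delta$ for all $B$. By (13), it suffices to bound $Q(f)-\overline E(f)$ for a gamble with ordered values $0=f_1\le\dots\le f_n\le1$. Put $u=\overline E(f)/(1-\delta)$. If $u=0$ or $u\ge1$, the difference is at most $\delta$, so assume that $0<u<1$.

Let $g_i=\max\{f_i,u\}$. For $0\le r<f_n$, let $i(r)\ge2$ be the first index with $f_{i(r)}>r$. By Markov's inequality,
$$Q(f>r)\le\min\Big\{1,\ \delta+\frac{\overline E(f)}{f_{i(r)}}\Big\}=\delta+(1-\delta)\frac u{g_{i(r)}}.$$
For $r<g_2$, the ratio $u/g_{i(r)}$ is at most $u/g_2$. On $[g_{i-1},g_i)$ with $i\ge3$, it equals $u/g_i$. Integrating over $r$ gives
$$Q(f)-\overline E(f)\le\delta+(1-\delta)\,u\sum_{i=3}^n\Big(1-\frac{g_{i-1}}{g_i}\Big).$$

Put $k=n-2$. The $k$ ratios in the sum have product $g_2/g_n\ge u$. By the inequality of arithmetic and geometric means, $u$ times the sum is at most $ku(1-u^{1/k})$. The maximum of this expression over $u\in(0,1)$ is $(k/(k+1))^{k+1}$, as required.

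*Item 2, Step 1: the case $\delta=\varepsilon$.* Apply Proposition 3.2 with $\phi(t)=\max\{t-\varepsilon,0\}$. Here $\eta=\varepsilon$ and $q_k-q_{k-1}\le\varepsilon$, so we may take $N=16L^2\ge4(L+2)^2$. The space has $(4L+1)N-2L+1\le68L^3-2$ states.

We obtain $Q$ with $d(Q,\underline P_{L,N})\le\varepsilon$. Since $e\le1/(2\varepsilon)$, inequality (4) gives $Q(f_{L,N}>r)\ge\min\{1,1/r\}-4\varepsilon$ for $0<r\le e$. The gamble $g=\min\{f_{L,N},e\}/e$ takes values in $[0,1]$ and satisfies
$$\overline E(g)\le\frac1e,\qquad Q(g)\ge\frac1e\int_0^e\min\{1,1/r\}\,dr-4\varepsilon=\frac2e-4\varepsilon.$$
By (13), $d'(Q,\underline P_{L,N})\ge1/e-4\varepsilon$.

*Item 2, Step 2: the case $\delta\ge\varepsilon$.* Define $s$ by $1-s=(1-\delta)/(1-\varepsilon)$, and add two states $z,z'$. Replace each $P\in\mathcal M_{L,N}$ by $(1-s)P$ plus mass $s$ at $z'$, and replace $Q$ by $(1-s)Q$ plus mass $s$ at $z$. The new credal set is again defined by equalities on events, so (F3) applies.

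The new value of $d$ is at most $s+(1-s)\varepsilon=\delta$. Each total variation distance $x$ between $Q$ and an element of the credal set becomes $s+(1-s)x$. So the new value of $d'$ satisfies
$$1-d'\le(1-\delta)\,\frac{1-1/e+4\varepsilon}{1-\varepsilon}\le(1-\delta)\Big(1-\frac1e+6\varepsilon\Big),$$
where the last step uses $\varepsilon\le1/6$. Adding states that are null for $Q$ and for the whole credal set gives the result for every $n\ge68L^3$. □
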